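# TIGHT REGRET BOUNDS FOR POSTERIOR AVERAGING IN NON-CONVEX ONLINE-WITHIN-ONLINE META LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guan & Xiong (2024) initialize exponential weights on each task at the average of the posteriors reached on earlier tasks. For $T$ tasks of $m$ rounds with task similarity $V$, they prove task-averaged regret $O((\frac{\log T}{T}+V)\sqrt m)$, measured against the learner's own posteriors. We determine how much of this guarantee carries over to regret against the best actions. Our lower bounds concern posterior averaging from a uniform prior on $K$ actions.

With their step-size rule and the usual initial step size, the regret can remain at least $m-2$ as $T\to\infty$ while $V\to0$. If the task optima take at most $J$ values, the best step-size rule has worst-case regret $(1+o(1))\sqrt{\frac m2(\log J+\log\log(Km))}$. This holds as $m\to\infty$, for even $K\ge J^2\ge4$, any $T\ge\max\{m,J\log(Km)\}$, and a mild growth condition. For fixed $K$ it is worse than learning each task from scratch. Changing the averaging weights helps only in part: if all but $J-1$ tasks share an optimum, $T\ge J\log K$ and $m\ge T^2$, the best predetermined weights give $\Theta(\sqrt m\,(J\log K/T)^{1/4})$. Finally, with two actions, uniform weights and i.i.d. losses, the optimal rate is $\Theta(\sqrt{m/\log T})$.

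## 1 INTRODUCTION

In Online-Within-Online (OWO) meta learning, tasks arrive one at a time and each task is an online learning problem. For non-convex losses, the standard within-task learner is Exponentially Weighted Aggregation (EWA). The meta-learner chooses its initialization and step size.

Balcan et al. (2021) make these choices using an optimum of each finished task, supplied by an oracle. Guan & Xiong (2024), henceforth GX, propose a simpler method in their Algorithm 2. It uses the average of EWA's own past posteriors as the next initialization, and sets the step size from how far those posteriors moved. We call this update of the initialization *posterior averaging*. Their Theorem 3 gives it regret $O((\frac{\log T}{T}+V)\sqrt m)$ for arbitrary bounded losses, with constants depending on divergences between priors and posteriors.

The comparators in this guarantee are the same distributions that are being averaged, so the learner is compared with itself. GX observe in their Remark B.1 that the bound may become vacuous for point-mass comparators. This leaves open whether a better analysis, a better step size, or better averaging weights would give the same rate against the best actions. We show that none of them does, and we identify the rates that hold instead.

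Our contributions are as follows (see Table 1). **(1)** We prove a regret bound for posterior averaging that holds simultaneously for all comparator sequences of bounded density, none of which is shown to the learner. **(2)** For uniform weights, we show that the GX step-size rule can incur linear regret. We then find the regret of the best rule, with its leading constant, when $T\ge\max\{m,J\log(Km)\}$. **(3)** For arbitrary predetermined weights and $m\ge T^2$, we prove a tight $T^{-1/4}$ rate on tasks that nearly all share an optimum. **(4)** For uniform weights and i.i.d. losses on two actions, we prove a tight $1/\sqrt{\log T}$ rate.

These results do not contradict Theorem 3 of GX, since our comparators are different. The lower bounds are specific to posterior averaging, and other meta-learners avoid them.

## 2 RELATED WORK

**Regret Bounds for OWO Meta Learning.** Khodak et al. (2019) and Balcan et al. (2021) run online algorithms on within-task regret bounds. Balcan et al. also prove an $\tilde\Omega(m^{1-\beta})$ lower bound for $\beta$-dispersed losses. That bound is caused by discontinuities, whereas ours are caused by the meta-update and hold on finite action sets.

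**Mixing Past Posteriors.** Bousquet & Warmuth (2002) mix past posteriors in every round to track a small set of experts. Koolen et al. (2012) and Herbster et al. (2020) give Bayesian and multi-task versions. These methods use updates different from the one studied here. Our Proposition 1 is a form of the counting argument that Herbster et al. credit to Freund.

**Recursive Mixture Estimation.** At the level of tasks, posterior averaging is predictive recursion (Newton, 2002) with likelihood $e^{-\lambda L_t}$. Martin & Tokdar (2009) bound its convergence rate in i.i.d. mixture models. With a constant weight, it is the Soft-Bayes algorithm of Orseau et al. (2017), which is the closest earlier work. Our Theorem 1 starts from their telescoping argument, and Corollary 1(b) is essentially their bound translated to our setting. To our knowledge, the bound for uniform weights and all the lower bounds are new.

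**Lower Bounds for Exponential Weights.** Alternating losses are a standard way to penalize a large step size; see Gravin et al. (2017). We combine them with tasks that control how the initialization evolves.

## 3 PRELIMINARY

Let $\Theta$ be an action space with a probability measure $\nu$. Task $t\in[T]$ consists of losses $\ell_{t1},\dots,\ell_{tm}:\Theta\to[0,1]$, with sum $L_t$. We write $\langle\rho,\ell\rangle=\mathbb E_{\theta\sim\rho}\ell(\theta)$. In all lower bounds, $\Theta$ has $K$ elements and $\nu$ is uniform.

**Posterior Averaging.** Start from $\rho_1=\nu$. In round $i$ of task $t$, EWA plays $\rho_{ti}\propto\rho_t\exp(-\lambda_t\sum_{j<i}\ell_{tj})$. Its posterior and the next initialization are

$$\hat\rho_t=r_t\rho_t,\qquad r_t=\frac{e^{-\lambda_tL_t}}{\langle\rho_t,e^{-\lambda_tL_t}\rangle},\qquad \rho_{t+1}=(1-w_t)\rho_t+w_t\hat\rho_t. \tag{1}$$

The *weights* $w_t\in[0,1]$ are fixed in advance. The *uniform weights* $w_t=1/t$ give $\rho_{t+1}=\frac1t\sum_{s\le t}\hat\rho_s$.

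A *step-size rule* is any deterministic map from the losses of earlier tasks to $\lambda_t\in[0,\infty)$. It may depend on all problem parameters. The GX algorithm uses uniform weights and the rule

$$\lambda_{t+1}^2=\frac1{tm}\sum_{s\le t}\mathrm{KL}(\hat\rho_s\|\rho_s). \tag{2}$$

The pseudocode of GX forms the posterior from the first $m-1$ losses. All our lower bounds hold under either convention.

**Regret and Task Similarity.** The task-averaged regret against comparators $\rho_1^*,\dots,\rho_T^*$ is

$$\bar R_{T,m}=\frac1T\sum_{t=1}^T\sum_{i=1}^m\langle\rho_{ti}-\rho_t^*,\ell_{ti}\rangle .$$

Let $f_t=\mathrm d\rho_t^*/\mathrm d\nu$ and $\bar\rho=\frac1T\sum_t\rho_t^*$. We describe the comparators by any numbers $V,J,D$ with

$$V^2\ge\frac1T\sum_t\mathrm{KL}(\rho_t^*\|\bar\rho),\qquad J\ge\int\max_tf_t\,\mathrm d\nu,\qquad e^{D^2}\ge\sup_{t,\theta}f_t(\theta).$$

Here $V$ is the task similarity of GX. Unless stated otherwise, $\rho_t^*$ is a point mass at a minimizer of $L_t$. On $K$ actions, $V^2$ then bounds the entropy of the chosen minimizers, $J$ bounds their number, and $D^2=\log K$. The following known bound serves as our benchmark.

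**Proposition 1** *On $K$ actions, given $J$ and $V$, there is a way to choose the initialization and step size of EWA from past losses such that*

$$\bar R_{T,m}\le\sqrt{\tfrac m2\big(V^2+\tfrac JT\log(K(T+1))\big)}.$$

## 4 REGRET BOUNDS FOR POSTERIOR AVERAGING

We begin with a general upper bound. It allows the first $T_0$ tasks to be played with step size zero, which leaves the initialization at $\nu$.

**Theorem 1** *Let $0\le T_0<T$ and $n=T-T_0$. Let $\lambda_t=0$ for $t\le T_0$. For $t>T_0$, let $\lambda_t=\lambda>0$, $w_t\in(0,1)$ and $\omega_t=w_t/(1-w_t)$. If $\Lambda\ge D^2+\sum_{t>T_0}\log(1+\omega_t)$, then for all losses and all comparators with parameters $V,J,D$,*

$$\bar R_{T,m}\le\frac{T_0m}{T}+\frac{\lambda m}8+\frac1\lambda\Big(V^2+\frac{J\Lambda}T+\frac1T\sum_{t>T_0}\log\frac{\Lambda}{n\omega_t}\Big).$$

**Corollary 1** *Tune $\lambda$ using $V,J,D,T$ and $m$.*

*(a) Let $T\ge m\ge3$ and $\Lambda=D^2+\log m$. Uniform weights with $T_0=\lceil T/m\rceil$ give*

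$$\bar R_{T,m}\le2+\sqrt{\tfrac m2\big(V^2+\log\Lambda+1+J\Lambda/T\big)}.$$

*(b) Let $\epsilon=D\sqrt{J/T}\in(0,1]$. Constant weights with $\omega_t=\epsilon/J$ and $T_0=0$ give $\bar R_{T,m}\le\sqrt{\frac m2(V^2+3\epsilon)}$.*

The term $\log\Lambda$ in (a) does not vanish as $T$ grows, and (b) converges only as $T^{-1/4}$. We next show that neither is a weakness of the analysis.

**Table 1:** Optimal worst-case regret of posterior averaging over all step-size rules. The theorems give the parameter ranges.

| Result | Tasks | Weights | Posterior averaging | Attainable otherwise |
|---|---|---|---|---|
| Theorem 2 | at most $J$ optima | uniform | $(1+o(1))\sqrt{\frac m2\log(J\log(Km))}$ | $\sqrt{\frac m2\log J}$ as $T\to\infty$ |
| Theorem 3 | all but $J-1$ share an optimum | best predetermined | $\Theta(\sqrt m\,(J\log K/T)^{1/4})$ | $O(\sqrt{mJ\log(KT)/T})$ |
| Theorem 4 | i.i.d. losses, $K=2$ | uniform | $\Theta(\sqrt{m/\log T})$ | $O(\sqrt{m/T})$ |

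### 4.1 Regret Bounds for Uniform Weights

Rule (2) contains a feedback loop. A concentrated prior moves little, which lowers the step size, so the prior moves even less. The next example shows that this can stop learning permanently.

**Proposition 2** *Let $K=2$, $m\ge3$ and $\lambda_1\ge(15+\log m)/(m-1)$. There is an infinite sequence of tasks, identical after the first $m$, on which the GX algorithm satisfies*

$$\bar R_{T,m}\ge(1-m/T)(m-2)\qquad\text{for every }T\ge m.$$

*On this sequence every $\mathrm{KL}(\hat\rho_t\|\rho_t)$ is positive, and the task-averaged regret against the learner's own posteriors tends to $0$ as $T\to\infty$.*

The condition on $\lambda_1$ covers the usual choice $\Theta(1/\sqrt m)$ for large $m$. Our main result describes the best possible replacement for (2).

**Theorem 2** *Let $m\to\infty$, and let $K,J,T$ depend on $m$ in any way such that $K$ is even,*

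$$K\ge J^2\ge4,\qquad T\ge\max\{m,J\log(Km)\},\qquad \log J+\log\log(Km)\le m^{1/4}.$$

*Let $\mathcal C_J$ be the set of task sequences whose minimizers can be chosen among $J$ actions. With uniform weights,*

$$\inf_{\text{step-size rules}}\ \sup_{\mathcal C_J}\ \bar R_{T,m}=(1+o(1))\sqrt{\frac m2\big(\log J+\log\log(Km)\big)}.$$

*The lower bound holds on sequences with $V^2=\log(J-1)+O(m^{-1/8}\log m)$.*

**Remark 1** *(Comparison with learning from scratch.) Restarting EWA on each task gives $\sqrt{\frac m2\log K}$. **(1)** For large $K$, posterior averaging replaces $\log K$ by $\log J+\log\log(Km)$, without being shown any optimum. **(2)** For $K=4$ and $J=2$, it is worse than restarting by a factor of order $\sqrt{\log\log m}$, however large $T$ is. On the same hard sequences, Proposition 1 gives $O(m^{7/16}\sqrt{\log m})$. Thus no step-size rule gives regret $O((V+o_T(1))\sqrt m)$ against the best actions.*

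### 4.2 Regret Bounds for Arbitrary Weights

Small weights learn a common optimum slowly. Large weights quickly forget the other actions, so a rare task becomes expensive. No predetermined schedule avoids both effects.

**Theorem 3** *Let $K\ge J^2\ge4$ with $K$ even, $T\ge J\log K$ and $m\ge T^2$. Let $\mathcal O_J$ be the set of task sequences in which all but at most $J-1$ tasks have a common minimizer. Then*

$$\frac{\sqrt m}{360}\Big(\frac{J\log K}T\Big)^{1/4}\le\inf_{\text{weights, step-size rules}}\ \sup_{\mathcal O_J}\ \bar R_{T,m}\le\sqrt{3m}\,\Big(\frac{J\log K}T\Big)^{1/4}.$$

**Remark 2** *On $\mathcal O_J$ we may take $V^2=\frac JT\log(eT)$. For fixed $J$ and $K$, a guarantee of the GX form would therefore be $O(\sqrt{m\log T/T})$, and Proposition 1 attains this order. Posterior averaging cannot attain it. Minimizers need not be unique in our hard tasks, but the learner of Proposition 1 is never told which ones are chosen.*

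## 5 REGRET AND TRANSFER RISK FOR STATISTICAL META LEARNING

The preceding examples order the tasks adversarially. We now draw all $Tm$ losses i.i.d. from one distribution $\mu$, and measure regret against the action with the smallest expected loss. The tasks are then as similar as possible.

The key fact is that, when the signal is weak, no step size removes much mass from the worse action.

**Proposition 3** *Let $X$ be a sum of $n$ independent $\pm1$ variables, each with mean $\gamma\in[0,1)$. For all $\lambda\ge0$ and $p\in[0,1]$,*

$$\mathbb E\,\frac{pe^{-\lambda X}}{1-p+pe^{-\lambda X}}\ge(1-\gamma^2)^n\min\{p,1/4\}.$$

**Theorem 4** *Let $K=2$ and $T\ge3$, and use uniform weights. For a universal constant $c>0$,*

$$c\sqrt{\frac m{\log T}}\le\inf_{\text{step-size rules}}\ \sup_\mu\ \mathbb E\,\bar R_{T,m}\le6\sqrt{\frac m{\log T}}.$$

*The lower bound holds for a single $\mu$ depending only on $m$ and $T$. For this $\mu$, run EWA on a new task from $\frac1T\sum_t\rho_t$, with any step size chosen from the training tasks. Then its average iterate has expected excess risk at least $c/\sqrt{m\log T}$.*

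**Remark 3** *The last statement concerns the predictor in Theorem 4 of GX, whose bound has $T$-dependent terms of order $\sqrt{\log T/(Tm)}$. That rate is unavailable against the best action when the initializations come from uniform posterior averaging. A single EWA run over all losses has regret $O(\sqrt{m/T})$. Hence regret $\delta\sqrt m$ needs $O(\delta^{-2})$ tasks with pooling, but $\exp(\Omega(\delta^{-2}))$ tasks with uniform posterior averaging.*

## 6 CONCLUSION

We determined the regret of posterior averaging against the best actions in three regimes. With uniform weights it pays an iterated-logarithm term that more tasks do not remove. With the best predetermined weights it converges as $T^{-1/4}$, and with uniform weights on i.i.d. two-action tasks it converges as $1/\sqrt{\log T}$. We leave open the case of data-dependent weights, the range $m<T^2$ in Theorem 3, and the dependence on $K$ in Theorem 4.

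# APPENDIX

## A PROOFS OF THE UPPER BOUNDS

We use the standard EWA inequality (Cesa-Bianchi & Lugosi, 2006, proof of Theorem 2.2). For losses in $[0,1]$ and step size $\lambda>0$,

$$\sum_{i=1}^m\langle\rho_{ti},\ell_{ti}\rangle\le-\frac1\lambda\log\langle\rho_t,e^{-\lambda L_t}\rangle+\frac{\lambda m}8. \tag{3}$$

**Proof of Proposition 1.** Define a prior on $\Theta^T$ in three uniform draws: a list of $J$ actions, a vector of $J$ counts summing to $T$, and an arrangement with those counts. A sequence with at most $J$ values and entropy at most $V^2$ has prior mass at least $K^{-J}(T+1)^{-J}e^{-TV^2}$.

Run EWA on $\Theta^T$ for all $Tm$ rounds, playing coordinate $t$ during task $t$. Within a task, this is EWA on $\Theta$ from an initialization determined by past losses. Apply (3) to the whole run and tune $\lambda$. □

**Proof of Theorem 1.** Each of the first $T_0$ tasks has regret at most $m$, and $\rho_{T_0+1}=\nu$. By (3), task $t>T_0$ has regret at most $\lambda m/8+\lambda^{-1}\langle\rho_t^*,\log r_t\rangle$. It remains to bound the sum of the last terms.

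By (1),

$$\log\frac{\mathrm d\rho_{T+1}}{\mathrm d\nu}=\sum_{t>T_0}\big[\log(1+\omega_tr_t)-\log(1+\omega_t)\big].$$

Let $\bar f=\frac1T\sum_tf_t$ and $g=\max_tf_t+\frac n\Lambda\bar f$. Then

$$1+\frac n\Lambda\le\int g\,\mathrm d\nu\le J+\frac n\Lambda,\qquad g\le\Big(1+\frac n\Lambda\Big)e^{D^2}.$$

So the probability measure $\pi\propto g\nu$ has density at most $e^{D^2}$. Since $\mathrm{KL}(\pi\|\rho_{T+1})\ge0$, we have $\langle\pi,\log\frac{\mathrm d\rho_{T+1}}{\mathrm d\nu}\rangle\le\mathrm{KL}(\pi\|\nu)\le D^2$. Therefore

$$\sum_{t>T_0}\int g\log(1+\omega_tr_t)\,\mathrm d\nu\le\Big(J+\frac n\Lambda\Big)\Lambda=J\Lambda+n. \tag{4}$$

For $x,u>0$,

$$\log x\le(1+u)\log(1+x)-\log u-1.$$

Indeed, $\log x-(1+u)\log(1+x)$ is largest at $x=1/u$, and $(1+u)\log(1+1/u)\ge1$.

Where $f_t>0$, take $x=\omega_tr_t$ and $u=n\bar f/(\Lambda f_t)$. Since $f_t(1+u)\le g$,

$$f_t\log r_t\le g\log(1+\omega_tr_t)+f_t\log\frac{f_t}{\bar f}+f_t\log\frac\Lambda{n\omega_t}-f_t.$$

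This also holds where $f_t=0$. Integrating, summing over $t>T_0$ and using (4) gives

$$\sum_{t>T_0}\langle\rho_t^*,\log r_t\rangle\le J\Lambda+TV^2+\sum_{t>T_0}\log\frac\Lambda{n\omega_t}.\qquad\square$$

**Proof of Corollary 1.** We use $\min_{\lambda>0}(\lambda m/8+\Psi/\lambda)=\sqrt{m\Psi/2}$.

(a) Here $T_0m/T\le2$ and $\omega_t=1/(t-1)\ge1/T$. Moreover $\sum_{t>T_0}\log(1+\omega_t)=\log(T/T_0)\le\log m$, so $\Lambda$ is admissible. Since $\Lambda\ge1$,

$$\sum_{t>T_0}\log\frac\Lambda{n\omega_t}\le n\log\Lambda+n\log\frac Tn\le T\log\Lambda+T.$$

(b) Take $\Lambda=D^2+T\epsilon/J$. Then $J\Lambda/T=\epsilon^2+\epsilon\le2\epsilon$, and $\log\frac\Lambda{T\omega_t}=\log(1+\epsilon)\le\epsilon$. □

## B PROOF OF THE STEP-SIZE COLLAPSE

**Proof of Proposition 2.** In tasks $t\le m$, action 2 has loss 1 in the first $m-1$ rounds. In later tasks, action 1 has loss 1 in those rounds. All other losses are zero, so every task has non-negative regret. Write

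$$p_t=\rho_t(2),\qquad\hat p_t=\hat\rho_t(2),\qquad S_t=\sum_{s\le t}\mathrm{KL}(\hat\rho_s\|\rho_s).$$

All priors have full support and all step sizes are positive, so every term of $S_t$ is positive.

The first task gives $S_1\le\log2$ and $p_2\le e^{-\lambda_1(m-1)}\le e^{-15}/m$. For $2\le t\le m$, the mass $p_t$ decreases, and $\mathrm{KL}(\hat\rho_t\|\rho_t)\le-\log(1-p_t)\le2p_t$. Hence $S_m\le1$ and $p_{m+1}\le e^{-15}/m$.

We prove by induction that $S_t\le\sqrt{t/m}$ for all $t\ge m$. Suppose this holds up to $t-1$, where $t>m$. For $m<s\le t$, rule (2) gives

$$x_s:=m\lambda_s=\sqrt{\frac{mS_{s-1}}{s-1}}\le\Big(\frac m{s-1}\Big)^{1/4}\le1.$$

Thus $0\le\hat p_s-p_s\le(e^{x_s}-1)p_s\le2x_sp_s$, and $p_{s+1}\le p_s(1+2x_s/s)$. We have

$$\sum_{s>m}\frac2s\Big(\frac m{s-1}\Big)^{1/4}\le2(2m)^{1/4}\sum_{s>m}s^{-5/4}\le8\cdot2^{1/4}<10,$$

so $p_t\le e^{-5}/m$. Bounding KL by the $\chi^2$-divergence,

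$$\mathrm{KL}(\hat\rho_t\|\rho_t)\le\frac{(\hat p_t-p_t)^2}{p_t(1-p_t)}\le8x_t^2p_t\le\frac{8e^{-5}S_{t-1}}{t-1}\le\frac{S_{t-1}}{2t}.$$

Since $1+\frac1{2t}\le\sqrt{t/(t-1)}$, the induction is complete.

Throughout any task $t>m$, the optimal action has mass at most $\hat p_t\le3p_t\le1/m$. The regret of that task is therefore at least $(m-1)(1-1/m)\ge m-2$. Its regret against $\hat\rho_t$ lies between $0$ and $m(\hat p_t-p_t)\le x_t$, and $x_t\to0$. □

## C PROOFS OF THE ADVERSARIAL LOWER BOUNDS

Write $K=2k$ and $\Theta=[k]\times\{+,-\}$. We call the first coordinate the *class*, and write $\rho(j)$ for the mass of class $j$. Let $A=[J-1]$. Since $K\ge J^2\ge4(J-1)$, we have $\nu(A)\le1/2$. In particular, class $k$ is outside $A$. We always choose minimizers with sign $+$.

The step-size rule is deterministic, so we may choose task $t$ knowing $\lambda_t$. The result is still a fixed sequence of losses. We use three kinds of task, in which all unspecified losses are zero.

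- **Null.** All losses are zero.
- **Demotion.** Actions with class in $A$ have loss 1 in the first $m-1$ rounds.
- **Probe$(j,a,s)$**, for $a\ge1$ and $1\le s\le m-1$. First come $n_s=\lfloor(m-1-s)/2\rfloor$ pairs of rounds. In each pair, sign $+$ has loss 1, and then sign $-$ has loss 1. Next come $s$ rounds in which all actions outside class $j$ have loss $\Delta/s$. Here $\Delta=\min\{s,(\log a)/\lambda_t\}$, with $\Delta=s$ if $\lambda_t=0$.

In each case $L_t$ depends only on the class. Hence, under every $\rho_t$, the sign is uniform and independent of the class.

**Lemma C.1** *All three kinds of task have non-negative regret, and a null task leaves the initialization unchanged.*

*(i) In a demotion, class $k$ is optimal. If $\lambda_t\ge1/m$ and $\rho_t(A)\le3/5$, then $\rho_{t+1}(j)\le(1-w_t/5)\rho_t(j)$ for all $j\in A$.*

*(ii) In Probe$(j,a,s)$, class $j$ is optimal, no other class gains mass, and $\rho_{t+1}(j)\le(1+w_t(a-1))\rho_t(j)$. If $\rho_t(j)\le3/5$, the regret is at least*

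$$\frac{n_s}2\tanh\frac{\lambda_t}2+\frac{\Delta}{1+3a\rho_t(j)}.$$

**Proof.** The claims about null tasks are immediate. In a demotion, class $k$ has zero loss, so the regret is non-negative.

(i) On $A$ we have $r_t=y/(1-\rho_t(A)+\rho_t(A)y)$, where $y=e^{-\lambda_t(m-1)}\le e^{-1/2}$. This ratio increases in $y$ and in $\rho_t(A)$. At $y=e^{-1/2}$ and $\rho_t(A)=3/5$, it is less than $4/5$.

(ii) We have $r_t\le e^{\lambda_t\Delta}\le a$ on class $j$, and $r_t\le1$ elsewhere. This gives the claims about mass.

In each pair of rounds, every action loses 1, while EWA loses

$$\frac12+\frac1{1+e^{-\lambda_t}}=1+\frac12\tanh\frac{\lambda_t}2.$$

In the next $s$ rounds, class $j$ has zero loss, so the regret is non-negative. If $\rho_t(j)\le3/5$, the odds of class $j$ in these rounds never exceed $a\rho_t(j)/(1-\rho_t(j))\le3a\rho_t(j)$. EWA therefore loses at least $\Delta/(1+3a\rho_t(j))$ in them. □

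The following special case penalizes a very small step size:

$$\text{if }\lambda_t<1/m\text{ and }\rho_t(1)\le3/5,\text{ then Probe}(1,e,\lfloor m/2\rfloor)\text{ has regret at least }\lfloor m/2\rfloor/6. \tag{5}$$

**Proof of Theorem 2.** Let $N=\log(Km)$ and $\Psi=\log J+\log N$. Corollary 1(a), with $V^2=\log J$ and $\Lambda=N$, gives the upper bound $2+\sqrt{\frac m2(\Psi+2)}$. This suffices because $\Psi\to\infty$.

For the lower bound, take $m$ large and set

$$T_1=\lceil Tm^{-1/4}\rceil,\qquad T_2=\lceil Tm^{-1/8}\rceil,\qquad T_3=\lceil T/\log m\rceil.$$

Tasks with $t\le T_1$ or $T_2<t\le T_3$ are null.

*Step 1: lowering the mass of $A$.* For $T_1<t\le T_2$, play a demotion if $\lambda_t\ge1/m$. Otherwise play the probe in (5). If the number of these probes reaches $I=\lceil13Tm^{-3/8}\rceil$, make all remaining tasks null.

These probes have total weight at most $I/T_1=o(1)$. By Lemma C.1(ii), together they increase the mass of any class by a factor of at most $e^{o(1)}$. Hence $\rho_t(A)\le3/5$ throughout this step.

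By (5), each probe has regret at least $m/13$. If there are $I$ of them, then $\bar R_{T,m}\ge m^{5/8}\ge\sqrt{m\Psi}$, and we are done.

Otherwise, the demotions have total weight at least

$$\sum_{T_1<t\le T_2}\frac1t-\frac I{T_1}=\frac18\log m-o(1).$$

Lemma C.1(i) then gives $\rho_{T_3+1}(j)\le\frac4Km^{-1/40}$ for every $j\in A$. Using $J\le\sqrt K$,

$$J\rho_{T_3+1}(j)\le4e^{-N/40}. \tag{6}$$

*Step 2: keeping the mass of $A$ small.* For $t>T_3$, play Probe$(j_t,a,s)$, where $j_t$ cycles through $A$ and

$$a=\frac{JN}{(\log N)^2},\qquad s=\lceil m^{3/4}\rceil.$$

We have $T_3\ge JN/\log m\ge J$. So the probes of any one class have total weight at most

$$\frac1{T_3}+\frac1{J-1}\log\frac T{T_3}\le\frac{1+2\log N}J.$$

By Lemma C.1(ii), the mass of that class grows by a factor of at most $\exp(a(1+2\log N)/J)=e^{o(N)}$. Together with (6), this gives

$$a\rho_t(j_t)\le4Ne^{-N/40+o(N)}=o(1),$$

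uniformly over $t>T_3$.

*Step 3: the regret.* We have $n_s=(1-o(1))m/2$ and $\log a=(1-o(1))\Psi$. Each task $t>T_3$ therefore has regret at least

$$(1-o(1))\Big(\frac m4\tanh\frac{\lambda_t}2+\min\Big\{s,\frac{\Psi}{\lambda_t}\Big\}\Big).$$

If $\lambda_t\ge m^{-1/4}$ or the minimum equals $s$, this is $\Omega(m^{3/4})$, which exceeds $\sqrt{m\Psi}$. Otherwise it is at least

$$(1-o(1))\Big(\frac{\lambda_tm}8+\frac\Psi{\lambda_t}\Big)\ge(1-o(1))\sqrt{\frac{m\Psi}2}.$$

These tasks make up a $1-o(1)$ fraction of all tasks, which proves the lower bound.

Finally, choose class $k$ as the minimizer of each demotion, the probed class for each probe, and class 1 for each null task. This uses at most $J$ actions. Demotions make up an $O(m^{-1/8})$ fraction of the tasks, so the entropy is at most $\log(J-1)+O(m^{-1/8}\log m)$. □

**Proof of Theorem 3.** Put $\epsilon=\sqrt{J\log K/T}\le1$.

*Upper bound.* On $\mathcal O_J$, the minimizers can be chosen with at most $J$ values and entropy at most

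$$\frac JT\log(eT)=\frac JT\log\frac{eT}J+\frac JT\log J\le2\sqrt{J/T}+\epsilon^2\le3\epsilon.$$

Corollary 1(b) then gives $\bar R_{T,m}\le\sqrt{3m\epsilon}$.

*Lower bound.* The assumptions give $T\ge3$, $m\ge9$ and $m\ge T\sqrt{m\epsilon}$. All probes below use $s=\lfloor m/2\rfloor$, so $s\ge m/3$ and $n_s\ge m/8$. Let $\lambda^\circ=\sqrt{\epsilon/m}\le1$. By the alternating rounds alone,

$$\text{every probe with }\lambda_t\ge\lambda^\circ\text{ has regret at least }\frac m{16}\tanh\frac{\lambda^\circ}2\ge\frac{\sqrt{m\epsilon}}{40}. \tag{7}$$

*Case 1: at least $T/2$ tasks have $w_t\le\epsilon/J$.* On these tasks play Probe$(1,1+\epsilon/8,s)$, and make all others null. Class 1 is always optimal, and

$$\rho_t(1)\le\frac2K\exp\Big(\frac{\epsilon^2T}{8J}\Big)=2K^{-7/8}\le\frac35.$$

If $\lambda_t<\lambda^\circ$, then $\log(1+\epsilon/8)\ge\epsilon/9$ gives $\Delta\ge\sqrt{m\epsilon}/9$. The regret is then at least $\Delta/4$ by Lemma C.1(ii). Combined with (7), this gives $\bar R_{T,m}\ge\sqrt{m\epsilon}/80$.

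*Case 2: more than $T/2$ tasks have $w_t>\epsilon/J$.* Make all other tasks null. Split these tasks, in time order, into a first group of at least $T/6$ tasks and a second group of at least $T/4$ tasks.

In the first group, play demotions as long as $\lambda_t\ge1/m$. If some $\lambda_t<1/m$, play the probe in (5) and make all later tasks null. That probe alone has regret at least $m/18\ge T\sqrt{m\epsilon}/18$, and we are done. Otherwise, by Lemma C.1(i), every $j\in A$ ends the first group with

$$a\rho(j)\le\frac1k\le\frac12,\qquad\text{where }a=\exp\Big(\frac{\epsilon T}{30J}\Big).$$

In the second group, proceed as follows.

- If $\lambda_t\ge\lambda^\circ$, play Probe$(1,1,s)$. It has $\Delta=0$, so every class is optimal and the initialization does not change. Its regret is bounded below by (7).
- If $\lambda_t<\lambda^\circ$, play Probe$(j,a,s)$ for a class $j\in A$ not yet used in this way. Such a class has not gained mass. Here $\Delta\ge\frac T{30J}\sqrt{m\epsilon}$, so the regret is at least $\frac T{90J}\sqrt{m\epsilon}$.
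- Once all classes in $A$ are used, make all later tasks null.

If all $J-1$ classes are used, the total regret is at least $T\sqrt{m\epsilon}/180$. If not, then since $T\ge J$, every task of the second group has regret at least $\sqrt{m\epsilon}/90$. Either way $\bar R_{T,m}\ge\sqrt{m\epsilon}/360$. In Case 2, class $k$ is optimal in all but at most $J-1$ tasks, so the sequence lies in $\mathcal O_J$. □

## D PROOFS FOR STATISTICAL META LEARNING

**Proof of Proposition 3.** Denote the fraction by $\phi(X)$. It increases in $p$, so assume $p\le1/4$. Let $b=\operatorname{artanh}\gamma$, and let $\mathbb E_0$ be expectation under unbiased signs. The law of the biased signs has density $e^{bX}/\cosh^nb$ with respect to the unbiased law.

Put $y=bX$ and $z=\lambda X$. A direct computation gives

$$\frac{e^y\phi(X)+e^{-y}\phi(-X)}2=p\,\frac{(1-p)\cosh(z-y)+p\cosh y}{1+2p(1-p)(\cosh z-1)}.$$

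We have $2p\le1/2$ and

$$2\cosh(z-y)\cosh y=\cosh z+\cosh(z-2y)\ge\cosh z+1.$$

So the denominator is at most $p+(1-p)\cosh(z-y)\cosh y$, which is at most $\cosh y$ times the numerator. By the symmetry of $X$ under $\mathbb E_0$ and Jensen's inequality,

$$\mathbb E\phi(X)\ge\frac p{\cosh^nb}\,\mathbb E_0\frac1{\cosh(bX)}\ge\frac p{\cosh^{2n}b}=p(1-\gamma^2)^n.\qquad\square$$

**Proof of Theorem 4.** Let action 1 have the smaller expected loss. Write $\xi=\ell(2)-\ell(1)$, $\gamma=\mathbb E\xi$ and $p_t=\rho_t(2)$. Let $X_t$ be the sum of the variables $\xi$ in task $t$. The expected regret in round $i$ of task $t$ is $\gamma\,\mathbb E\rho_{ti}(2)$.

*Lower bound.* Let $\ell=(\frac{1-\xi}2,\frac{1+\xi}2)$ with $\xi\in\{\pm1\}$. Choose $\gamma$ so that $\kappa:=m\gamma^2=1/(18\log T)$.

Define $h(p)=p-2p^2$ for $p\le1/4$, and $h(p)=1/8$ for $p>1/4$. Then $h$ is concave, $0\le h(p)\le\min\{p,1/4\}$, and $h'(p)=(1-4p)_+$ is 4-Lipschitz.

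The step size $\lambda_t$ is fixed before the losses of task $t$ are drawn. So Proposition 3, together with $|p_{t+1}-p_t|\le1/t$, gives

$$\mathbb E[h(p_{t+1})\mid\text{tasks before }t]\ge h(p_t)-\frac{\kappa p_th'(p_t)}t-\frac2{t^2}\ge h(p_t)-\frac\kappa{16t}-\frac2{t^2}. \tag{8}$$

By Pinsker's inequality, $\Pr(X_t\le0)\ge\frac12-\sqrt{\kappa/2}\ge\frac13$. Hence, with probability at least $3^{-32}$, we have $X_t\le0$ for all $t\le\min\{32,T\}$. On this event, $p_t\ge1/2$ for all $t\le\min\{33,T\}$.

Conditionally on this event, summing (8) from task 33 onward shows that, for every $t\le T$, the expectation of $h(p_t)$ is at least

$$\frac18-\frac1{288}-\frac1{16}\ge\frac1{20}.$$

Thus $\mathbb Eh(p_t)\ge c_0:=3^{-32}/20$ for all $t\le T$. Applying Proposition 3 to the first $i-1$ losses of task $t$ gives $\mathbb E\rho_{ti}(2)\ge(1-\kappa)c_0$. Therefore

$$\mathbb E\bar R_{T,m}\ge(1-\kappa)c_0\,m\gamma\ge c\sqrt{m/\log T}.$$

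By concavity, $\mathbb Eh(\frac1T\sum_tp_t)\ge c_0$ as well. The same argument then shows that every iterate on the new task has expected excess risk at least $(1-\kappa)c_0\gamma\ge c/\sqrt{m\log T}$.

*Upper bound.* Use the constant step size $\lambda=(m\log T)^{-1/2}\le1$. If $\gamma\le\lambda$, the expected regret is at most $\lambda m=\sqrt{m/\log T}$. Otherwise, Hoeffding's lemma gives

$$\mathbb Ee^{-\lambda\xi}\le e^{-\lambda\gamma+\lambda^2/2}\le e^{-\lambda\gamma/2}.$$

Let $o_t=p_t/(1-p_t)$, so that $o_1=1$. The odds are convex in $p$, so (1) gives

$$o_{t+1}\le\Big(1-\frac1t\Big)o_t+\frac1t\,o_te^{-\lambda X_t}.$$

Put $u=\min\{\lambda\gamma m/2,1\}$. Then $\mathbb Ee^{-\lambda X_t}\le e^{-u}\le1-u/2$, and hence

$$\mathbb Eo_t\le\prod_{s<t}\Big(1-\frac u{2s}\Big)\le t^{-u/2}.$$

A probability is at most its odds. So the expected regret of task $t$ is at most

$$\gamma\,\mathbb Eo_t\sum_{i=0}^{m-1}e^{-i\lambda\gamma/2}\le\gamma t^{-u/2}\min\Big\{m,\frac4{\lambda\gamma}\Big\}\le\frac{4u}\lambda\,t^{-u/2}.$$

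Finally, $\frac1T\sum_tt^{-u/2}\le2T^{-u/2}$ and $uT^{-u/2}\le2/(e\log T)$. Therefore

$$\mathbb E\bar R_{T,m}\le\frac{16}{e\lambda\log T}\le6\sqrt{\frac m{\log T}}.\qquad\square$$
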